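# The Communication Complexity of Multi-Level Vertical Federated Learning through Compressed Links

Claude

*Autonomous unpublished manuscript*

## Abstract

A large model is often split across a chain of workers that compress what they pass to each other. The resulting errors are expected to compound with depth. We determine how much communication it takes to train the compressed chain itself. Each of $n$ workers adds Gaussian dither to its output and applies an arbitrary $b$-bit compressor, and the objective is the expected loss of the resulting network. The local models are smooth in their parameters and may depend on their inputs in any way.

A method with one bit of feedback per sample and no backward pass finds an $\varepsilon$-stationary point, with suboptimality at most twice the initial bound $\Delta$, using $\mathcal O(n^{3/2}b^2\Delta\varepsilon^{-4})$ bits. This cost does not depend on the widths, the numbers of parameters, the dataset size, or how strongly the layers amplify errors. For deep chains with messages of at least logarithmic length, every protocol needs this many bits, even with unlimited local computation. We also show that estimating one gradient costs $\Theta(n^2b^2\varepsilon^{-2})$ bits. Thus a deep compressed chain is cheaper to train than to differentiate once.

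## 1. Introduction

When a model or its features cannot be kept on one device, vertical federated learning and split learning divide the model between workers. Activations then cross the network for every sample, at inference time as well as in training. Compression is the standard way to reduce this traffic.

In the multi-level setup, the compressed output of one worker is the input of the next, so the network computes a composition of local models and compressors. Anonymous (n.d.), the starting point of this work, writes this composition down and sets it aside because its errors should pile up along the chain. That paper introduces auxiliary variables instead and proves an $\mathcal O(1/T)$ rate for a penalized problem.

However, if the links are also compressed in deployment, this composition is the model that makes the predictions. We therefore ask:

*How many bits does it take to train a chain of $n$ workers connected by $b$-bit links, and what does a backward pass contribute?*

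For dithered compressors, the number of passes grows only as $\sqrt n$. In the worst case, no backward message improves on a single bit.

### 1.1. Related Works

• **Compression in vertical and pipeline training.** Castiglia et al. (2022) and Valdeira et al. (2024) analyze one level of compression. For pipelines, Wang et al. (2022) compress changes of activations and store an activation for every sample. Kong et al. (2025) remove this storage, with bounds that contain terms exponential in the number of stages. These works target the uncompressed loss and need layers that are smooth in their inputs, so their rates are not directly comparable with ours. Rudakov et al. (2024) observe that models trained with Top-$k$ need compression at inference too, which supports treating the compressors as part of the model.

• **Score-function estimators.** Our update is REINFORCE (Williams, 1992) applied to the messages. Such estimators are known to avoid exploding gradients (Parmas et al., 2018; Ni, 2023). They have been used for forward-only training (Jiang et al., 2023) and with one-bit feedback (Song et al., 2019). The standard analysis (Yuan et al., 2022) gives a number of samples proportional to the variance. A $b$-bit message carries $\mathcal O(b)$ Fisher information about a Gaussian mean (Barnes et al., 2020), so this route gives a number of passes proportional to $nb$. Yue et al. (2023) and Malladi et al. (2023) reduce the dimension dependence of zeroth-order methods under assumptions on the spectrum of the Hessian. We make no such assumption on the objective.

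• **Lower bounds.** Huang et al. (2022) treat horizontal learning with compressors from prescribed classes. Langberg et al. (2020) treat matrix products over $\mathbb F_2$ on a line of players. To handle arbitrary training protocols, we adapt the query-to-communication simulation of Göös et al. (2017).

### 1.2. Our Contributions

Let $B=nb$ be the number of bits in one forward pass. Let $\beta\in[0,1]$ be the normalized curvature of the local models in their parameters (Section 3.1), and put
$$\mathcal K=\sqrt{nb}+\beta\, b\sqrt n .$$

• **Convergence sublinear in depth.** For every choice of compressors, $\mathcal O(\mathcal K\Delta/\varepsilon^4)$ passes suffice, with no per-sample memory (Theorem 3.4).

• **Optimality among all protocols.** The resulting cost of $\mathcal O(B\mathcal K\Delta/\varepsilon^4)$ bits has the optimal dependence on $n$, $b$ and $\beta$. For large models, it is also optimal in $\Delta$ and $\varepsilon$ (Theorem 4.2).

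• **No cheap gradient.** In arithmetic cost, a gradient is worth a constant number of function evaluations (Baur & Strassen, 1983). Through compressed links, it takes the communication of $\Theta(B)$ forward passes, even at constant accuracy (Theorem 4.3).

| Task | Optimal number of bits | Regime |
|---|---|---|
| Training, $\beta=1$ | $\Theta(n^{3/2}b^2\Delta/\varepsilon^4)$ | $n\ge\Delta^2/\varepsilon^4$ |
| Training, $\beta=0$ | $\Theta((nb)^{3/2}\Delta/\varepsilon^4)$ | $nb\ge\Delta^2/\varepsilon^4$ |
| One gradient | $\Theta(n^2b^2/\varepsilon^2)$ | $n\ge6$ |

All rows assume the conditions of Section 4, in particular $b\gtrsim\log(n/\varepsilon)$.

### 1.3. Notations

We write $\|\cdot\|$ for the Euclidean and operator norms, and $[n]=\{1,\dots,n\}$. The function $\operatorname{clip}$ projects a number onto $[-1,1]$. A *sign* is a random variable with values in $\{\pm1\}$. Divergences and mutual information use natural logarithms. Asymptotic notation hides only absolute constants.

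## 2. Introduction of the `ScoreChain` Algorithm

We number the workers in the direction of the data flow. Worker $i$ holds parameters $x_i\in\mathbb R^{p_i}$, a local model $F_i$ with values in $\mathbb R^{d_i}$, and a compressor $\mathcal C_i$ with at most $2^b$ possible outputs. On a sample $\xi\sim\mathcal D$, a *pass* computes
$$m_i=\mathcal C_i\big(F_i(x_i,m_{i-1},\xi)+\sigma\zeta_i\big),\qquad i=1,\dots,n. \tag{1}$$
Here $m_0$ is empty and the dithers $\zeta_i\sim\mathcal N(0,I)$ are independent. The dependence of $F_i$ on $\xi$ represents the features of worker $i$. The last message is the prediction, and worker $n$ scores it with a loss $\ell(m_n,\xi)\in[0,1]$. All maps are measurable. The problem is
$$\min_{x=(x_1,\dots,x_n)}\big[f(x):=\mathbb E\,\ell(m_n,\xi)\big]. \tag{2}$$
The distribution $\mathcal D$ may be an empirical or a population distribution. The workers use shared randomness to select a common sample.

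### 2.1. Algorithm Description

After a pass, worker $i$ considers the set of dithers that would have produced the same message:
$$\mathcal A_i=\{\zeta:\ \mathcal C_i(F_i(x_i,m_{i-1},\xi)+\sigma\zeta)=m_i\}.$$
Let $e_i$ be the mean of a standard Gaussian vector conditioned on $\mathcal A_i$. Let $J_i$ be the Jacobian of $F_i(\cdot,m_{i-1},\xi)$ at $x_i$. The *score* of the worker is $s_i=J_i^\top e_i/\sigma$. Computing it takes no communication.

**Algorithm 1** `ScoreChain`

**Input:** initial point $x^0$, stepsize $\gamma$, number of iterations $T$.

For $t=0,\dots,T-1$:

1. Draw a sample and run the pass (1) at $x^t$.
2. Worker $n$ sets $r=\frac12$ with probability $\ell(m_n,\xi)$, and $r=-\frac12$ otherwise.
3. The bit $r$ is relayed back along the chain.
4. Each worker sets $x_i^{t+1}=x_i^t-\gamma r s_i$.

**Output:** $\hat x=x^t$ for a shared uniform $t\in\{0,\dots,T-1\}$.

One iteration transmits $(n-1)(b+1)\le2B$ bits.

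## 3. Convergence Results

### 3.1. Assumptions

**Assumption 3.1.** For all $i$, $m$ and $\xi$, the map $x_i\mapsto F_i(x_i,m,\xi)$ is differentiable. Its Jacobian has norm at most $G$ and is $L$-Lipschitz in the operator norm.

Nothing is assumed about the dependence on the incoming message. The loss may be the classification error itself.

Replacing $F_i$ by $F_i/\sigma$ and $x$ by $Gx/\sigma$ gives $\sigma=G=1$ and turns $L$ into
$$\beta=L\sigma/G^2 .$$
**We use these units from now on.** Accuracy $\varepsilon$ in the original units corresponds to accuracy $\sigma\varepsilon/G$ here. The case $\beta=0$ covers a trainable linear layer that follows an arbitrary fixed map with bounded output.

A quantizer can often be made insensitive by saturating it, which produces a small gradient and a useless model. Our notion of solution therefore controls the loss as well.

**Definition 3.2.** Suppose that $f(x^0)-\inf f\le\Delta$. A random point $\hat x$ is an *$\varepsilon$-solution* if
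$$\mathbb E\|\nabla f(\hat x)\|^2\le\varepsilon^2\qquad\text{and}\qquad\mathbb Ef(\hat x)-\inf f\le2\Delta .$$

Differentiability of $f$ is proved in Lemma B.1.

### 3.2. Compressors Review

The compressors need not be unbiased, contractive or continuous.

**Scalar quantizers.** Here $\mathcal A_i$ is a box. For a side $[a,a']$, the corresponding coordinate of $e_i$ is $(\Phi'(a)-\Phi'(a'))/(\Phi(a')-\Phi(a))$, where $\Phi$ is the normal distribution function.

**Top-$k$.** With $\nu$ bits per retained value, $b=\lceil\log_2\binom{d_i}{k}\rceil+k\nu$. The width enters our bounds only through this logarithm.

**Vector quantizers.** A codebook with $2^b$ entries is allowed in any dimension. In general, $e_i$ is a Gaussian integral, and we do not count the local work of evaluating it.

### 3.3. Convergence Results

The direction $rs$ is an unbiased gradient estimate whose variance can be of order $B$. The usual descent lemma charges for all of this variance. The next lemma charges only $\mathcal K$.

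**Lemma 3.3.** *Let Assumption 3.1 hold and let $\gamma^4B\le1$. Then, for every $x$,*
$$\mathbb Ef(x-\gamma rs)\le f(x)-\gamma\|\nabla f(x)\|^2+\tfrac12\gamma^2\mathcal K .$$

The proof averages the law of the next pass over the random update before bounding its effect on the loss. No derivative with respect to an input appears.

**Theorem 3.4.** *Let Assumption 3.1 hold, let $f(x^0)-\inf f\le\Delta$, and let $\gamma^4B\le1$. Then Algorithm 1 satisfies*
$$\mathbb E\|\nabla f(\hat x)\|^2\le\frac{\Delta}{\gamma T}+\frac{\gamma\mathcal K}2,\qquad \mathbb Ef(\hat x)\le f(x^0)+\frac{(T-1)\gamma^2\mathcal K}2 .$$
*For $\varepsilon\le1$, the choice $\gamma=\varepsilon^2/\mathcal K$ and $T=\lceil2\mathcal K\Delta/\varepsilon^4\rceil$ gives an $\varepsilon$-solution with at most $2BT$ bits.*

**Discussion.** Without dither and compression, $n$ layers that each double their input can multiply the smoothness constant by $4^n$. No such factor occurs here. The theorem holds for every $\beta\ge0$. Its proof also allows $F_i$ to read all earlier messages, so the bound on the number of passes covers trees of workers and skip connections. The allowed increase of the loss can be reduced from $\Delta$ to any $\rho\in(0,\Delta)$ by dividing $\gamma$ and multiplying $T$ by $\Delta/\rho$, up to rounding.

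## 4. Lower Bounds

Algorithm 1 makes little use of what the workers know about their own models. We now compare it with methods that may use all of this knowledge.

**Definition 4.1.** In a *protocol*, worker $i$ knows $F_i$ completely. The compressors, the loss and $\mathcal D$ are public. The workers have shared randomness and unlimited memory and computation. They write bits on a board visible to all, and the board and the randomness determine who writes next. At the end, worker $i$ outputs the $i$-th block of the answer. The *cost* is the largest possible number of bits written.

This model includes communication between neighbors. It covers error feedback, auxiliary variables, local steps, and straight-through backpropagation (Bengio et al., 2013) at any precision. Messages sent during training need not come from the compressors $\mathcal C_i$.

**Theorem 4.2.** *There are absolute constants $c,C_0>0$ with the following property. Let*
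$$n\ge6,\qquad\beta\in[0,1],\qquad 0<C_0\varepsilon\le\Delta\le10^{-5},\qquad b\ge C_0\log_2(n/\varepsilon).$$
*Suppose a protocol returns an $\varepsilon$-solution on every instance that satisfies Assumption 3.1 and $f(0)-\inf f\le\Delta$. Then its cost is at least*
$$c\,\min\left\{\frac{B\mathcal K\Delta}{\varepsilon^4},\ \frac{B^2}{\varepsilon^2}\right\}.$$
*This holds even if every compressor is the coordinate-wise sign.*

**Discussion.** We have $\mathcal K/B=B^{-1/2}+\beta n^{-1/2}$. Hence Theorems 3.4 and 4.2 match up to an absolute constant whenever $\min\{B,n/\beta^2\}\ge\Delta^2/\varepsilon^4$. For smaller models, they differ by at most $\mathcal O(\Delta/\varepsilon^2)$, a factor independent of $n$, $b$ and $\beta$.

**Theorem 4.3.** *Let $n\ge6$, $\beta\in[0,1]$, $0<\varepsilon\le10^{-5}/C_0$ and $b\ge C_0\log_2(n/\varepsilon)$. Consider protocols that output $\hat g$ with $\mathbb E\|\hat g-\nabla f(0)\|^2\le\varepsilon^2$ on every instance satisfying Assumption 3.1. Their minimum cost is $\Theta(B^2/\varepsilon^2)$.*

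**Discussion.** Averaging independent runs shows that an unbiased gradient estimator of cost $\mathcal O(B)$ has worst-case variance $\Omega(B)$. One bit of feedback already attains this. Also, at equal accuracy, one gradient costs $\Omega(\sqrt n\,\varepsilon^2/\Delta)$ times as much as the whole run of Algorithm 1.

Both lower bounds rest on three steps. First, a correct answer reveals a hidden sign vector, which takes many noisy evaluations of the loss. Second, we store the loss in a table for which each evaluation takes $\Omega(n)$ lookups. Third, we divide the table between workers so that each lookup costs $\Omega(b)$ bits.

## 5. Conclusion

With dither, the composition of compressed local models can be trained directly, in a number of passes that grows as the square root of its depth. For large models, one bit of feedback is optimal among all protocols.

The guarantee concerns the compressed objective (2). In the original units it carries a factor $(G/\sigma)^4$, so it says nothing about the limit $\sigma\to0$. The hard instances use large lookup tables, and structured architectures may be easier. The optimal power of $\varepsilon$ for small models and the case $b\ll\log n$ remain open.

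## References

Anonymous. Communication-efficient multi-level vertical federated learning. ICML submission, n.d.

Aras, E., Lee, K.-Y., Pananjady, A., and Courtade, T. A family of Bayesian Cramér–Rao bounds, and inequalities for log-concave priors. *ISIT*, 2019.

Barnes, L. P., Han, Y., and Özgür, A. Lower bounds for learning distributions under communication constraints via Fisher information. *JMLR*, 2020.

Baur, W. and Strassen, V. The complexity of partial derivatives. *Theoretical Computer Science*, 1983.

Bengio, Y., Léonard, N., and Courville, A. Estimating or propagating gradients through stochastic neurons for conditional computation. arXiv:1308.3432, 2013.

Bonami, A. Étude des coefficients de Fourier des fonctions de $L^p(G)$. *Annales de l'Institut Fourier*, 1970.

Carmon, Y., Duchi, J., Hinder, O., and Sidford, A. Lower bounds for finding stationary points I. *Mathematical Programming*, 2020.

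Castiglia, T., Das, A., Wang, S., and Patterson, S. Compressed-VFL: Communication-efficient learning with vertically partitioned data. *ICML*, 2022.

Göös, M., Pitassi, T., and Watson, T. Query-to-communication lifting for BPP. arXiv:1703.07666, 2017.

Gross, L. Logarithmic Sobolev inequalities. *American Journal of Mathematics*, 1975.

Huang, X., Chen, Y., Yin, W., and Yuan, K. Lower bounds and nearly optimal algorithms in distributed learning with communication compression. *NeurIPS*, 2022.

Ingster, Y. and Suslina, I. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.

Jiang, J., et al. One forward is enough for neural network training via likelihood ratio method. arXiv:2305.08960, 2023.

Kong, B., et al. Clapping: Removing per-sample storage for pipeline parallel distributed optimization with communication compression. arXiv:2509.19029, 2025.

Langberg, M., Li, S., Mani Jayaraman, S. V., and Rudra, A. Topology dependent bounds for FAQs. arXiv:2003.05575, 2020.

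Malladi, S., et al. Fine-tuning language models with just forward passes. *NeurIPS*, 2023.

Massart, P. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Annals of Probability*, 1990.

Ni, A. No-propagate algorithm for linear responses of random chaotic systems. arXiv:2308.07841, 2023.

Parmas, P., Rasmussen, C. E., Peters, J., and Doya, K. PIPPS: Flexible model-based policy search robust to the curse of chaos. *ICML*, 2018.

Rudakov, M., Beznosikov, A., Kholodov, Y., and Gasnikov, A. Activations and gradients compression for model-parallel training. arXiv:2401.07788, 2024.

Shoup, V. Lower bounds for discrete logarithms and related problems. *EUROCRYPT*, 1997.

Song, J., et al. Learning physical-layer communication with quantized feedback. arXiv:1904.09252, 2019.

Valdeira, P., Xavier, J., Soares, C., and Chi, Y. Communication-efficient vertical federated learning via compressed error feedback. arXiv:2406.14420, 2024.

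Wang, J., et al. Fine-tuning language models over slow networks using activation quantization with guarantees. *NeurIPS*, 2022.

Williams, R. J. Simple statistical gradient-following algorithms for connectionist reinforcement learning. *Machine Learning*, 1992.

Yuan, R., Gower, R., and Lazaric, A. A general sample complexity analysis of vanilla policy gradient. *AISTATS*, 2022.

Yue, P., Yang, L., Fang, C., and Lin, Z. Zeroth-order optimization with weak dimension dependency. *COLT*, 2023.

# Appendix

## A. Auxiliary Lemmas

**Lemma A.1** (Gross, 1975). *Let $u$ be uniform on $\{\pm1\}^D$, and let $u^l$ be $u$ with coordinate $l$ flipped. For every real function $\phi$,*
$$\mathbb E[\phi^2\ln\phi^2]-\mathbb E\phi^2\ln\mathbb E\phi^2\le\frac12\sum_l\mathbb E\big(\phi(u)-\phi(u^l)\big)^2 .$$

**Lemma A.2** (Bonami, 1970). *A polynomial $\phi$ of degree $j$ in independent uniform signs satisfies $\|\phi\|_{L^t}\le t^{j/2}\|\phi\|_{L^2}$ for $t\ge2$.*

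**Lemma A.3** (Massart, 1990). *The empirical distribution function $\hat U$ of $M$ independent uniform points of $[0,1]$ satisfies $\Pr[\sup_{t\in[0,1]}|\hat U(t)-t|>a]\le2e^{-2Ma^2}$.*

**Lemma A.4.** *Let $\eta_1,\dots,\eta_R$ be independent signs with means $t_1,\dots,t_R$, and let $\lambda\ge8$. Then*
$$\frac{\partial}{\partial t_l}\,\mathbb E\operatorname{clip}\Big(\frac{\sum_j\eta_j}{\lambda\sqrt R}\Big)=\frac{\alpha_l}{\lambda\sqrt R}\quad\text{with }\alpha_l\in[0,1].$$
*If $|\sum_jt_j|\le\lambda\sqrt R/2$, then $\alpha_l\ge1-16/\lambda^2$.*

*Proof.* Put $Z=\sum_{j\ne l}\eta_j$. The derivative equals
$$\tfrac12\,\mathbb E\Big[\operatorname{clip}\tfrac{Z+1}{\lambda\sqrt R}-\operatorname{clip}\tfrac{Z-1}{\lambda\sqrt R}\Big].$$
Hence $\Pr[|Z|\le\lambda\sqrt R-1]\le\alpha_l\le1$. Under the hypothesis, $|\mathbb EZ|\le\lambda\sqrt R/2+1$, so this event holds whenever $|Z-\mathbb EZ|\le\lambda\sqrt R/4$. Chebyshev's inequality finishes the proof. □

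## B. Main Lemmas

Fix $x$. We call $\omega=(\xi,m_1,\dots,m_n)$ the *record* of a pass. For a bounded function $\phi$ of the record, let $f_\phi(x)$ be its expectation. Take independent standard Gaussian vectors $\zeta_i'\in\mathbb R^{p_i}$ and define
$$g_i=J_i^\top\zeta_i+(I-J_i^\top J_i)^{1/2}\zeta_i',\qquad E_\delta=\exp\big(\langle\delta,g\rangle-\|\delta\|^2/2\big).$$

**Lemma B.1.** *The vector $g$ is standard Gaussian, and $\mathbb E[g\mid\omega]=s$. If $0\le\phi\le1$, then for every fixed $\delta$,*
$$\big|f_\phi(x+\delta)-\mathbb E[\phi E_\delta]\big|\le\frac\beta4\Big(\sum_i\|\delta_i\|^4\Big)^{1/2}. \tag{3}$$
*For every bounded $\phi$,*
$$\nabla f_\phi(x)=\mathbb E[\phi g]=\mathbb E[\phi s],\qquad\|\nabla f_\phi(x)\|\le(\mathbb E\phi^2)^{1/2}. \tag{4}$$

*Proof.* Given $\xi$ and all Gaussian vectors with index below $i$, the matrix $J_i$ is fixed and $g_i$ is standard Gaussian. Hence $g$ is standard Gaussian. Given $\omega$, the dithers are independent Gaussians restricted to the sets $\mathcal A_i$. This gives $\mathbb E[g_i\mid\omega]=J_i^\top e_i$.

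Integrating out $\zeta'$ turns $E_\delta$ into
$$\prod_i\exp\big(\langle J_i\delta_i,\zeta_i\rangle-\|J_i\delta_i\|^2/2\big).$$
This density shifts the conditional mean of each $\zeta_i$ to $J_i\delta_i$. Thus $\mathbb E[\phi E_\delta]$ is the expectation of $\phi$ in the chain with local models $F_i(x_i,\cdot)+J_i\delta_i$.

Compare this chain with the true chain at $x+\delta$. Given the same past, the two means at worker $i$ differ by at most $\beta\|\delta_i\|^2/2$. By the chain rule and data processing, the KL divergence between the records is at most $\sum_i\beta^2\|\delta_i\|^4/8$. Pinsker's inequality gives (3).

The right side of (3) is $\mathcal O(\beta\|\delta\|^2)$, so we may differentiate $\mathbb E[\phi E_\delta]$ at $\delta=0$ to obtain the gradient. An affine rescaling extends the formula to bounded $\phi$. Finally, $\mathbb E[\phi\langle v,g\rangle]\le(\mathbb E\phi^2)^{1/2}$ for every unit vector $v$. □

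The next lemma is an exponential-moment form of the Fisher information bound of Barnes et al. (2020).

**Lemma B.2.** *For every fixed vector $v$,*
$$\mathbb Ee^{\langle v,s\rangle}\le e^{\|v\|^2/2},\qquad\mathbb Ee^{\|s\|^2/2}\le2^B,\qquad\mathbb E\|s_i\|^4\le25b^2 .$$

*Proof.* The first bound follows from $s=\mathbb E[g\mid\omega]$ and Jensen's inequality.

Let $a_i$ be the Gaussian measure of $\mathcal A_i$. Jensen's inequality on $\mathcal A_i$ gives $e^{\langle v,e_i\rangle}\le e^{\|v\|^2/2}/a_i$ for every $v$. Taking $v=e_i$ and using $\|J_i\|\le1$, we get $e^{\|s_i\|^2/2}\le1/a_i$. Given the past, $a_i$ is the probability of the observed message. Therefore the conditional mean of $1/a_i$ is at most $2^b$. Iterating over $i$ proves the second bound.

Markov's inequality now gives $\Pr[\|s_i\|^2/2>b\ln2+t]\le e^{-t}$. Hence $(\mathbb E\|s_i\|^4)^{1/2}\le2(b\ln2+\sqrt2)\le5b$. □

**Proof of Lemma 3.3.** Let $\delta=-\gamma rs$ and $\eta=\gamma/2$, so that $\delta=\pm\eta s$. We have $\mathbb E[r\mid\omega]=\ell-\frac12$ and $\mathbb Es=0$. By (4), $\mathbb E\delta=-\gamma\nabla f(x)$.

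Apply (3) with $\phi=\ell$, taking $(\ell,g)$ from a pass independent of $\delta$. By Lemma B.2, the mean of the error term is at most
$$\frac\beta4\,\eta^2\cdot5b\sqrt n=\frac5{16}\,\gamma^2\beta b\sqrt n. \tag{5}$$

Put $\rho_\delta=E_\delta-1-\langle\delta,g\rangle$. Gaussian integration gives
$$\mathbb E_g\rho_\delta=0,\qquad\mathbb E_g[\rho_\delta\rho_{\delta'}]=e^{\langle\delta,\delta'\rangle}-1-\langle\delta,\delta'\rangle .$$
Using (4) again,
$$\mathbb E[\ell E_\delta]=f(x)-\gamma\|\nabla f(x)\|^2+\mathbb E\big[(\ell-\tfrac12)\,\mathbb E_\delta\rho_\delta\big]. \tag{6}$$

We bound the last term by the second-moment method for Gaussian mixtures (Ingster & Suslina, 2003). Let $(\delta',s')$ be an independent copy of $(\delta,s)$. Since $e^t-1-t\le2(\cosh t-1)$ and $\cosh$ is even,
$$
\begin{aligned}
\mathbb E_g(\mathbb E_\delta\rho_\delta)^2
&\le2\big(\mathbb E\cosh(\eta^2\langle s,s'\rangle)-1\big)\\
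&\le2\big(\mathbb Ee^{\eta^4\|s'\|^2/2}-1\big)\\
&\le2\big(2^{\eta^4B}-1\big)\le2\eta^4B .
\end{aligned}
$$
The second line uses the first bound of Lemma B.2. The third uses its second bound, concavity of $t\mapsto t^{\eta^4}$, and $\eta^4B\le1$.

By Cauchy–Schwarz, the last term of (6) is at most $\frac{\sqrt2}8\gamma^2\sqrt B$. Adding (5) proves the lemma. □

## C. Main Theorems

### C.1. Proof of Theorem 3.4

Summing Lemma 3.3 over the first $t$ iterations gives
$$\mathbb Ef(x^t)+\gamma\sum_{j<t}\mathbb E\|\nabla f(x^j)\|^2\le f(x^0)+\tfrac12t\gamma^2\mathcal K .$$
Taking $t=T$ proves the first inequality. Dropping the sum and averaging over $t<T$ proves the second.

For the stated parameters, $\gamma^4B\le1$ because $\mathcal K\ge\sqrt B$. Each term of the first bound is at most $\varepsilon^2/2$, and $(T-1)\gamma^2\mathcal K/2\le\Delta$. □

### C.2. Proof of the Upper Bound in Theorem 4.3

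The vector $rs$ is unbiased. Lemma B.2 and Jensen's inequality give $\mathbb E\|rs\|^2\le B/2$. The mean of $\lceil B/(2\varepsilon^2)\rceil$ independent copies has the required accuracy, and each copy costs at most $2B$ bits. □

## D. Proofs for the Lower Bounds

We work under the conditions of Theorem 4.2. For Theorem 4.3, set $\Delta=10^{-5}$. Define
$$q=\lfloor n/6\rfloor,\quad k=\lfloor b/84\rfloor,\quad D=qk,\quad M=2^k,\quad\kappa=1000\varepsilon,\quad\lambda=\frac\Delta{4\kappa}.$$
Then $D=\Theta(B)$. Taking $C_0$ large ensures that $\lambda\ge200$, that $M\ge(B/\varepsilon)^{10}$, and that $D$ exceeds any prescribed constant.

### D.1. An Objective with a Hidden Sign Vector

For each $j\in[q]$, a parameter $x_j\in\mathbb R^k$ generates a *block*
$$\chi_j=\operatorname{sign}(W(x_j)+\zeta_j)\in\{\pm1\}^{2k}.$$
From each block we read $k$ *signal signs*, which are its first $k$ coordinates, and $h$ *guard signs*. There are two cases.

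**Case A: $\beta^2k<1$.** Put $h=k$, $v(x)=x$ and $W(x)=\frac14(x,x)$. The guard signs are the coordinate-wise products of the two halves of the block.

**Case B: $\beta^2k\ge1$.** Put $h=\lceil\beta^{-2}\rceil\le k$. With the soft projection of Carmon et al. (2020), define
$$v(x)=\frac{x}{\sqrt{1+\|x\|^2/h}},\qquad W(x)=\frac14\Big(v(x),\ \frac{\|v(x)\|^2}h\mathbf 1_h,\ 0\Big).$$
The guard signs are coordinates $k+1,\dots,k+h$.

In both cases, the Jacobian of $W$ has norm at most $1$ and is $\beta$-Lipschitz. This is immediate in Case A. For Case B, let $\bar v(t)=t/\sqrt{1+\|t\|^2}$. Its first two derivatives have norms at most $1$ and $6\|t\|(1+\|t\|^2)^{-3/2}\le3$. Those of $\|\bar v\|^2=1-(1+\|t\|^2)^{-1}$ have norms at most $1$ and $2$. Up to an isometry, $W(x)$ is $\frac{\sqrt h}4(\bar v,\|\bar v\|^2)$ evaluated at $x/\sqrt h$. Its first derivative therefore has norm at most $1$, and its second at most $h^{-1/2}\le\beta$.

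Let $R=qh$. Collect the signal signs in $y\in\{\pm1\}^D$ and the guard signs in $w\in\{\pm1\}^R$. Each of these vectors has independent coordinates. Let $\mu(x)$ and $\theta(x)\ge0$ be their means, and let $A(x)$ be the Jacobian of $\mu$. Since $h\le\min\{k,2/\beta^2\}$,
$$R\le D,\qquad R^{-1/2}\ge\max\{B^{-1/2},\beta n^{-1/2}\}\ge\mathcal K/(2B). \tag{7}$$

**Lemma D.1.** *We have $\|A\|\le1$ and $\|\mu\|^2\le\|\theta\|_1$. If $\|\theta\|_1\le R/100$, then $\|A^\top u\|\ge\sqrt D/100$ for every $u\in\{\pm1\}^D$.*

*Proof.* Let $\psi=2\Phi-1$. Then $0<\psi'\le1$ everywhere and $\psi'\ge0.4$ on $[-1,1]$. Write $v_j=v(x_j)$. The $j$-th block of $\mu$ is $\psi(v_j/4)$, applied coordinate-wise, so $\|A\|\le1$.

In Case A, $\theta_l=\mu_l^2$. Under the hypothesis, at least half of the coordinates have $\mu_l^2\le1/50$. There the diagonal matrix $A$ has entries at least $0.1$, which proves the claim.

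In Case B, the guard means of block $j$ equal $\psi(\|v_j\|^2/(4h))$. Hence
$$\|\theta\|_1\ge0.1\sum_j\|v_j\|^2\ge\|\mu\|^2 .$$
Under the hypothesis, at least half of the blocks have $\|v_j\|^2\le h/5$. In such a block, at least $k/2$ coordinates of $v_j$ lie in $[-4,4]$. Moreover, the smallest singular value of the Jacobian of $v$ is $(1-\|v_j\|^2/h)^{3/2}\ge0.7$. Thus $\|A^\top u\|\ge0.7\cdot0.1\sqrt{D/4}$. □

For $u\in\{\pm1\}^D$, define
$$P_u(y,w)=\frac12+\frac\Delta4\operatorname{clip}\Big(\frac{\langle u,y\rangle}{\lambda\sqrt D}\Big)+\frac18\operatorname{clip}\Big(\frac{\sum_lw_l}{8\sqrt R}\Big)\in\Big[\frac14,\frac34\Big]. \tag{8}$$
Taking expectations term by term, write
$$f_u(x):=\mathbb EP_u(y,w)=\tfrac12+V_u(x)+\Gamma(x).$$
The guard term $\Gamma$ does not depend on $u$. We have $V_u(0)=\Gamma(0)=0$, $\nabla\Gamma(0)=0$ and $|V_u|\le\Delta/4$.

Integrating Lemma A.4 along the segment from $0$ to $\theta$ gives
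$$\Gamma\ge\tfrac1{100}\min\{\|\theta\|_1/\sqrt R,\ 1\}. \tag{9}$$
Applying the same lemma to the signs $u_ly_l$ gives
$$|\langle u,\mu\rangle|\le\frac{\lambda\sqrt D}2\quad\Longrightarrow\quad\Big\|\nabla V_u-\frac\kappa{\sqrt D}A^\top u\Big\|\le\frac{16\kappa}{\lambda^2}\le\varepsilon. \tag{10}$$

We call a nonzero vector $a$ *$\Lambda$-aligned* if $|\langle u,a\rangle|\ge\Lambda\|a\|$.

**Lemma D.2.**

*(a) If $\|\nabla f_u(x)\|\le3\varepsilon$ and $\Gamma(x)\le10\Delta$, then $\mu(x)$ or $A(x)\nabla\Gamma(x)$ is $\Lambda$-aligned, where*
$$\Lambda^2=10^{-11}D\min\Big\{1,\frac\Delta{\varepsilon^2\sqrt R}\Big\}. \tag{11}$$

*(b) If $\|\hat g-\nabla f_u(0)\|\le3\varepsilon$, then $A(0)\hat g$ is $(\sqrt D/200)$-aligned.*

*Proof.* First suppose that $\|\theta\|_1\le R/100$ and that a vector $a$ lies within $4\varepsilon$ of $\kappa A^\top u/\sqrt D$. The latter vector has norm at least $10\varepsilon$ by Lemma D.1. The angle between them therefore has cosine at least $\frac12$, and
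$$\langle u,Aa\rangle\ge\tfrac12\|A^\top u\|\,\|a\|\ge\frac{\sqrt D}{200}\|a\|>0 .$$
Since $\|Aa\|\le\|a\|$, the vector $Aa$ is $(\sqrt D/200)$-aligned. By (10) at $x=0$, this applies to $a=\hat g$ and proves (b).

For (a), inequality (9) gives $\|\theta\|_1\le1000\Delta\sqrt R\le R/100$. If the premise of (10) holds, the preceding argument applies to $a=-\nabla\Gamma(x)$. Otherwise, Lemma D.1 gives
$$\frac{\langle u,\mu\rangle^2}{\|\mu\|^2}\ge\frac{\lambda^2D}{4000\Delta\sqrt R}=\frac{D\Delta}{6.4\cdot10^{10}\,\varepsilon^2\sqrt R}.\qquad□$$

The *coin oracle* takes any pair $(y,w)$ and returns a fresh Bernoulli variable with mean $P_u(y,w)$. The next proof bounds mutual information through a logarithmic Sobolev inequality, as in Aras et al. (2019).

**Lemma D.3.** *Let $u$ be uniform and let $\Lambda^2\ge32$. Suppose an adaptive algorithm makes at most $Q$ calls to the coin oracle and outputs two vectors. If one of them is $\Lambda$-aligned with probability at least $\frac14$, then $Q\ge\Lambda^2/(176\kappa^2)$.*

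*Proof.* By averaging, we may assume that the algorithm is deterministic. Let $\mathbb P_u$ be the law of its sequence of answers, and let $\mathcal I$ be the mutual information between this sequence and $u$.

Flipping one coordinate of $u$ changes (8) by at most $2\kappa/\sqrt D$. For means $t,t'\in[\frac14,\frac34]$, the divergence between Bernoulli laws is at most $\frac{16}3(t-t')^2$. The chain rule gives $\mathrm{KL}(\mathbb P_u\|\mathbb P_{u^l})\le64Q\kappa^2/(3D)$.

Apply Lemma A.1 to $u\mapsto\sqrt{\mathbb P_u(o)}$ and sum over all answer sequences $o$:
$$\mathcal I\le\frac12\sum_l\mathbb E\sum_o\Big(\sqrt{\mathbb P_u(o)}-\sqrt{\mathbb P_{u^l}(o)}\Big)^2\le\frac12\sum_l\mathbb E\,\mathrm{KL}(\mathbb P_u\|\mathbb P_{u^l})\le11\kappa^2Q .$$

If the outputs were independent of $u$, Hoeffding's inequality would bound the success probability by $4e^{-\Lambda^2/2}$. Data processing therefore gives
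$$\mathcal I\ge\tfrac14(\Lambda^2/2-\ln4)-\ln2\ge\Lambda^2/16.\qquad□$$

### D.2. A Table in Which One Evaluation Takes $q$ Lookups

Let $\Sigma=\mathbb F_2^{2k}$ be the set of *labels*, with two distinguished elements $\bot$ and $\top$. Identify $\mathbb Z_M$ with a subset of $\Sigma$. A *state* is an element $S=(S_1,S_2,S_3)$ of $\mathcal S=\mathbb Z_{2D+1}^2\times\mathbb Z_M$. Its first two coordinates will accumulate the two sums in (8).

Draw the following objects independently and uniformly:

- functions $H_j:\{\pm1\}^{2k}\to\mathbb Z_M$ for $j\le q$;
- injections $\pi_j:\mathcal S\to\Sigma\setminus\{\bot\}$ for $1\le j<2q$;
- numbers $U_\nu\in[0,1]$ for $\nu\in\mathbb Z_M$.

Put $\pi_0(0,0,\xi)=\xi$, and leave $\pi_0$ undefined on other states. Put $\pi_{2q}(S)=\top$ if $U_{S_3}$ is at most the value of (8) with the sums $S_1,S_2$, read as integers in $[-D,D]$. Put $\pi_{2q}(S)=\bot$ otherwise.

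At a level $j\le q$, every block $\chi$ is *admissible*. It has the increment
$$\iota_j(\chi)=\Big(\langle u_j,y(\chi)\rangle,\ \sum_lw_l(\chi),\ H_j(\chi)\Big),$$
where $u_j$ is the $j$-th group of $k$ coordinates of $u$. At a level $j>q$, only the all-ones block is admissible, and its increment is zero.

The table $z$ is indexed by *addresses* $(j,a,\chi)\in[2q]\times\Sigma\times\{\pm1\}^{2k}$. For admissible $\chi$, set
$$z\big(j,\pi_{j-1}(S),\chi\big)=\pi_j\big(S+\iota_j(\chi)\big).$$
All other entries equal $\bot$.

Start from a uniform label $\xi\in\mathbb Z_M$ and follow the table along fixed admissible blocks. The final value of $S_3$ is uniform. Hence, for every realization of the table,
$$\Pr_\xi[\text{the last label is }\top]=\hat U\big(P_u(y,w)\big), \tag{12}$$
where $\hat U$ is the empirical distribution function of the numbers $U_\nu$.

Random labels hide the states, as in the generic group model (Shoup, 1997).

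**Lemma D.4.** *An algorithm that makes at most $Q\le4B^2/\varepsilon^2$ lookups in $z$ can be simulated, without knowledge of $u$, using at most $Q/q$ calls to the coin oracle. For every $u$, the output laws differ by at most $0.01$ in total variation.*

*Proof.* We may assume that no lookup is repeated. The simulator keeps *paths*, each consisting of an initial label and a sequence of admissible blocks. Initially, each $\xi\in\mathbb Z_M$ is a path of level $0$ with label $\xi$.

On a lookup $(j,a,\chi)$, the simulator returns $\bot$ unless $a$ labels a path of level $j-1$ and $\chi$ is admissible. In that case, it creates a path of level $j$ by appending $\chi$. If $j<2q$, it returns a uniform label other than $\bot$ that has not yet occurred as a level-$j$ label in a lookup or an answer. If $j=2q$, it calls the coin oracle on the signs of the path and returns $\top$ or $\bot$ accordingly.

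A path of level $q$ has only one continuation. Each oracle call therefore has its own $q$ lookups at levels $q+1,\dots,2q$.

Fix $u$ and the functions $H_j$, and reveal the injections and the numbers $U_\nu$ only as needed. A new state receives a uniform unused label. A new value of $S_3$ at level $2q$ receives a fresh $U_\nu$. We can therefore couple the real and simulated answers until one of two events occurs.

1. A lookup at a level $j\ge2$ names a label in the range of $\pi_{j-1}$ that was not previously returned at level $j-1$. Each lookup does so with conditional probability at most $|\mathcal S|/(|\Sigma|-Q-1)$.
2. Two distinct created paths of the same level have the same $S_3$. The simulated run is independent of the $H_j$, and each pair of its paths collides with probability at most $1/M$ over their choice.

The total probability is $\mathcal O((QD^2+Q^2)/M)$. This is below $0.01$ by the choice of $C_0$. □

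### D.3. One Lookup Costs $\Omega(b)$ Bits

Pad the address set to a set $\mathcal E$ of size $2^{6k}$, and let $N=|\mathcal E||\Sigma|=2^{8k}$. Alice holds pointers $p\in[N^{10}]^{\mathcal E}$. Bob holds an array $Y:\mathcal E\times[N^{10}]\to\Sigma$. Let $\mathcal G_z$ be the set of pairs $(p,Y)$ such that $Y(e,p_e)=z_e$ for all $e\in\mathcal E$.

Göös et al. (2017) prove the following statement for one-bit entries. We need entries of $\Theta(b)$ bits that share one pointer, so we carry out their argument for this alphabet.

**Lemma D.5.** *For every deterministic two-party protocol with $C\le N$ bits, there is a randomized lookup algorithm with the following property. For every table $z$, it makes at most $2.5C/\log_2N$ lookups in expectation. Its output is within $4/N$ in total variation of the transcript on a uniform pair from $\mathcal G_z$.*

*Proof.* We track a set $\mathcal P$ of pointer vectors, a set $\mathcal Y$ of arrays, and a set $\mathcal F\subseteq\mathcal E$ of free addresses. For $e\notin\mathcal F$, the pointer $p_e$ is constant on $\mathcal P$, and $Y(e,p_e)=z_e$ on $\mathcal Y$.

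Call $\mathcal P$ *$t$-dense* if a uniform $p\in\mathcal P$ satisfies $\Pr[p_I=a]\le N^{-t|I|}$ for all $I\subseteq\mathcal F$ and all $a$. The *measure* of $\mathcal Y$ is the fraction of all arrays that it contains.

*Step 1: uniformity.* Suppose that $\mathcal P$ is $8$-dense and $\mathcal Y$ has measure at least $2^{-4N}$. We claim that a uniform pair from $\mathcal P\times\mathcal Y$ satisfies
$$\Pr[(p,Y)\in\mathcal G_z]=(1\pm N^{-2})\,|\Sigma|^{-|\mathcal F|}. \tag{13}$$
Take $\alpha\in\Sigma^{\mathcal F}$ with support $I$ of size $j\ge1$, and put
$$\phi_\alpha(Y)=\mathbb E_p\prod_{e\in I}(-1)^{\langle\alpha_e,Y(e,p_e)\rangle}.$$
For an unrestricted uniform $Y$, this is a polynomial of degree $j$ in independent uniform signs. Its squared $L^2$ norm is $\sum_a\Pr[p_I=a]^2\le N^{-8j}$. Hölder's inequality and Lemma A.2 give
$$\mathbb E\big[|\phi_\alpha|\,\big|\,Y\in\mathcal Y\big]\le2\|\phi_\alpha\|_{L^{4N}}\le2(4N)^{j/2}N^{-4j}.$$
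At most $N^j$ vectors $\alpha$ have support size $j$. By Fourier inversion on $\Sigma^{\mathcal F}$, the relative error in (13) is at most $2\sum_{j\ge1}(2N^{-5/2})^j\le N^{-2}$.

*Step 2: marginals.* Suppose that $\mathcal P$ is $9$-dense and $\mathcal Y$ has measure at least $2^{-3N}$. Then (13) also holds when either set is replaced by a subset with at least half of its elements. Take ratios, and use complements for smaller subsets. It follows that the two marginals of the uniform law on $(\mathcal P\times\mathcal Y)\cap\mathcal G_z$ are within $3N^{-2}$ of uniform on $\mathcal P$ and on $\mathcal Y$.

*Step 3: restoring density.* Run the protocol on a uniform pair from $\mathcal G_z$. Start with all inputs and with $\mathcal F=\mathcal E$. After each bit, restrict the speaker's set accordingly.

After each bit of Alice, also partition $\mathcal P$ as follows. In the part $\mathcal P'$ not yet assigned, choose a maximal $I\subseteq\mathcal F$ for which some value $a$ has $\Pr_{\mathcal P'}[p_I=a]\ge N^{-9|I|}$. The empty set qualifies, so such an $I$ exists. Split off $\{p\in\mathcal P':p_I=a\}$ and repeat. By maximality, each piece is $9$-dense on $\mathcal F\setminus I$.

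Replace $\mathcal P$ by the piece that contains $p$. Remove its set $I$ from $\mathcal F$, and restrict $\mathcal Y$ by the equations $Y(e,a_e)=z_e$ for $e\in I$. Conditional on this history, the input is uniform on $(\mathcal P\times\mathcal Y)\cap\mathcal G_z$.

*Step 4: simulation.* The lookup algorithm maintains the same sets. It selects each bit, and the piece after a bit of Alice, using a fresh uniform element of the speaker's current set. It then looks up $z_I$. It aborts if the measure of $\mathcal Y$ falls below $2^{-3N}$.

By Step 2, each step before an abort can be coupled to the real step with error $3N^{-2}$. In the real run, fix $p$. The protocol bits then determine the history, so at most $2^{C+1}$ sets $\mathcal Y$ can occur. The conditional law of $Y$ has density at most $|\Sigma|^{|\mathcal E|}\le2^N$ with respect to the uniform law. Hence the real run reaches a set of measure below $2^{-3N}$ with probability at most $2^{1-N}$. The total error is at most $3C/N^2+2^{1-N}\le4/N$.

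*Step 5: counting lookups.* The potential $10|\mathcal F|\log_2N-\log_2|\mathcal P|$ starts at zero and is never negative. A bit of Alice raises it by at most $1$ in expectation. Choosing a piece that was split off from $\mathcal P'$ changes it by at most
$$\log_2(|\mathcal P|/|\mathcal P'|)-|I|\log_2N .$$
Pieces are chosen in proportion to their sizes, so the first term has mean at most $\int_0^1\log_2(1/t)\,dt<1.5$. The expected sum of the sizes $|I|$ is therefore at most $2.5C/\log_2N$. □

### D.4. Proofs of Theorems 4.2 and 4.3

**The chain.** Draw a uniform $u$, then the table $z$, and then a uniform pair $(p,Y)\in\mathcal G_z$. The sample $\xi$ is uniform on $\mathbb Z_M$. Each level $j\in[2q]$ uses three consecutive workers.

1. The *block worker* receives a label $a$, which is $\xi$ when $j=1$, and sends $(a,\chi_j)$. For $j\le q$, it holds $x_j$ and generates $\chi_j$ as in Section D.1. For $j>q$, it uses the all-ones block.
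2. The *pointer worker* appends $p_e$ for the address $e=(j,a,\chi_j)$.
3. The *array worker* sends the entry of $Y$ at the address and pointer it receives.

The remaining workers copy their input. The loss is $1$ if the last label is $\top$, and $0$ otherwise. A message has at most $2k+2k+80k\le b$ bits.

Every compressor is the coordinate-wise sign. Each bit outside the random blocks is encoded by an output coordinate $\pm Z$ that does not depend on the parameters. Assumption 3.1 therefore holds for every $Z$. Choose $Z$ so large that the dither flips any of these bits with total probability at most $\varepsilon^2/4$.

**Its objective.** By Lemma A.3, with probability at least $0.99$ we have $\sup_t|\hat U(t)-t|\le\varepsilon/2$. Consider an instance with this property.

Let $\ell^\circ$ be the loss obtained by following $z$ without errors from $\xi$ along the generated blocks. The blocks are independent of $\xi$, so (12) gives
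$$f-f_u=\mathbb E[\ell-\ell^\circ]+\mathbb E[\hat U(P_u)-P_u].$$
Both integrands are functions of the record with $L^2$ norm at most $\varepsilon/2$. By (4), for all $x$,
$$|f(x)-f_u(x)|\le\varepsilon,\qquad\|\nabla f(x)-\nabla f_u(x)\|\le\varepsilon. \tag{14}$$
In particular, $f(0)-\inf f\le\Delta/4+2\varepsilon\le\Delta$, so the instance is in the required class.

**A correct output reveals $u$.** Suppose that the protocol returns an $\varepsilon$-solution. By Markov's inequality, with probability at least $\frac12$,
$$\|\nabla f(\hat x)\|\le2\varepsilon\qquad\text{and}\qquad f(\hat x)-\inf f\le8\Delta .$$
Then (14) gives $\|\nabla f_u(\hat x)\|\le3\varepsilon$ and $\Gamma(\hat x)\le8\Delta+2\varepsilon+\Delta/4\le10\Delta$. Lemma D.2(a) supplies two vectors, computable from $\hat x$ alone, one of which is $\Lambda$-aligned with $\Lambda$ as in (11).

For a gradient protocol, $\|\hat g-\nabla f_u(0)\|\le3\varepsilon$ with probability at least $\frac34$. Lemma D.2(b) then gives the same conclusion with $\Lambda=\sqrt D/200$.

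In both cases, the overall success probability is at least $0.49$. Moreover, $\Lambda^2\ge10^{-11}\sqrt D\ge32$, because $R\le D$ and $\Delta\ge\varepsilon^2$.

**The reduction.** Let $C$ be the cost of the protocol. If $C>B^2/\varepsilon^2$, there is nothing to prove, so assume that $C\le B^2/\varepsilon^2\le N$.

Let Bob play the array workers and Alice all the others. For each value of the shared randomness, this is a deterministic two-party protocol with at most $C$ bits. Only block workers have parameters, and their local models do not depend on $(p,Y)$. The output is therefore determined by the transcript and the shared randomness.

Apply Lemma D.5. Since $\log_2N=8k$, the expected number of lookups is at most $C/(3k)$. Stopping the algorithm before it exceeds $4C/k$ lookups loses probability at most $\frac1{12}$. Lemma D.4 then gives an algorithm with at most $4C/(kq)=4C/D$ calls to the coin oracle. It succeeds with probability at least
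$$0.49-\frac4N-\frac1{12}-0.01>\frac14 .$$
By Lemma D.3,
$$C\ge\frac{D\Lambda^2}{704\,\kappa^2}=\Omega\Big(\frac{B\Lambda^2}{\varepsilon^2}\Big).$$

For gradient estimation, $\Lambda^2=\Omega(B)$, which completes the proof of Theorem 4.3. For training, (7) and (11) give $\Lambda^2=\Omega(\min\{B,\ \mathcal K\Delta/\varepsilon^2\})$, which proves Theorem 4.2. □
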